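# Preventing Training Data Reconstruction Is Statistically Free but Computationally Costly

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise that is too small to hide membership can still stop an adversary from reconstructing training data. We determine, up to constant factors, how much accuracy this weaker protection costs in convex learning with $n$ samples of $b$ bits, $p$ parameters, and an adversary who lacks $k$ bits about its target. If $k$ is a constant fraction of $b$, the non-private excess risk $O(1/\sqrt n)$ is attainable for every $p$. The learner is private gradient descent with a denoiser, whose gradient guarantee also holds for arbitrary deep networks. The denoiser is inefficient, and this is unavoidable: the optimal excess risk of efficient learners is $1/\sqrt n+\sqrt{p/k}/n$. Once $p$ exceeds a constant multiple of $nk$, there are problems on which a polynomial-time attack recovers a constant fraction of the training set, verbatim, from every efficient rate-optimal learner. This lower bound is unconditional for learners that query the loss. For learners given the code of the loss, it holds under the decisional Diffie–Hellman assumption.

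## 1 Introduction

Trained models can reveal their training samples. Differential privacy (DP) prevents this, but at conventional privacy levels it costs accuracy, and the cost of private SGD grows with the size of the model. Guo et al. (2022) argued that many applications only need protection against *data reconstruction attacks* (DRAs), and that this may be available when membership cannot be protected. They bounded the error of such attacks using Rényi DP and Fisher information leakage (FIL).

Bounds of that kind say how well a given learner protects its data. They leave open how accurate a learner that prevents reconstruction can be. The answer could be discouraging: Levi and Dagan (2026) show that every accurate convex learner admits reconstruction on some distribution of polynomial support.

In this work we show that the answer depends on computation. Without a limit on running time, protecting high-entropy samples costs only a constant factor. At a noise level that stops reconstruction, the noisy gradients released by private gradient descent determine the true gradients to within sampling error. This holds for any architecture, any number of parameters and any number of steps. Recovering the gradients is post-processing, so the Rényi and FIL accountants apply unchanged.

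We then show that no efficient learner, whether or not it is differentially private, can match this. In the worst case, the dependence of private gradient descent on model size is optimal among efficient learners. An efficient learner that beats it by a large enough constant gives away entire training samples. All four bounds, upper and lower for unrestricted and for efficient learners, match without logarithmic factors.

## 2 Background

**Data reconstruction attacks.** Training data has been extracted from deployed models (Carlini et al., 2021), and some tasks force a model to carry much information about its samples (Brown et al., 2021; Attias et al., 2024). Guo et al. (2022) and Balle et al. (2022) formalized reconstruction by an *informed* adversary, who sees the model $h$ and every training sample except the target $\mathbf z$.

**Differential privacy.** A learner is $\rho$-zCDP (Bun and Steinke, 2016) if, for every $a>1$, replacing one sample changes its output by at most $a\rho$ in Rényi divergence of order $a$. Private SGD (Abadi et al., 2016) clips each gradient to norm $C$ and adds $\mathcal N(0,\sigma^2C^2\mathbf I)$ to the sum. Each step that uses a sample costs that sample $2/\sigma^2$, and these costs add under adaptive composition.

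**Semantic guarantees against reconstruction.** Suppose that, under the adversary's prior, no fixed guess is an acceptable reconstruction with probability above $\kappa$. Then every attack on a $\rho$-zCDP learner satisfies (Balle et al., 2022)
$$\Pr[\text{success}]\le e^{\rho}\sqrt\kappa. \tag{1}$$
For a uniform target in $[0,1]^d$, every attack, biased or not, satisfies
$$\mathbb E\|\hat{\mathbf z}-\mathbf z\|^2/d\ \ge\ e^{-2\rho/d}/(2\pi e). \tag{2}$$
Appendix A recalls both proofs. The useful budget therefore scales with the entropy of the target. Large budgets have also been studied by Bhowmick et al. (2018), Hayes et al. (2023), Cairney-Leeming et al. (2026) and Bourne and Allison (2026).

**Accuracy under privacy.** On unrestricted data spaces, the optimal excess risk of private convex learning grows like $\sqrt p/n$ (Bassily et al., 2019; Feldman et al., 2020). On a finite space $\mathcal Z$, inefficient algorithms can trade dimension for $\log|\mathcal Z|$ (Hardt and Rothblum, 2010; Nikolov et al., 2013; Ullman, 2015). The closest upper bound to ours is that of Ghazi et al. (2024), who obtain the behavior $(\log|\mathcal Z|)^{1/4}/\sqrt n$ for empirical risk minimization up to further logarithmic factors.

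Lower bounds come from fingerprinting (Bun et al., 2014; Dwork et al., 2015), and computational ones from traitor tracing (Dwork et al., 2009; Ullman, 2013). These attacks identify a member of a known population. They do not recover a high-entropy sample.

## 3 Formalizing the Cost of Protection

**Learning problems.** A *convex problem* is a loss $\ell(\mathbf z;\mathbf w)$, with $\mathbf z\in\mathcal Z=\{0,1\}^b$ and $\mathbf w$ in the unit ball of $\mathbb R^p$, that is convex in $\mathbf w$ with subgradients of norm at most 1. The learner receives $\mathcal D=(\mathbf z_1,\dots,\mathbf z_n)\sim P^n$ and outputs a point $\mathbf w$ of the ball. Its *excess risk* is $L_P(\mathbf w)-\min L_P$, where $L_P(\mathbf w)=\mathbb E_{\mathbf z\sim P}\ell(\mathbf z;\mathbf w)$. A *query* returns the loss and a subgradient at any pair $(\mathbf z,\mathbf w)$, including points $\mathbf z$ outside the training set.

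**Threat model.** The adversary has unlimited time. It knows $P$, the loss, the learner, the model and all samples except its target $\mathbf z_i$. A learner is *$k$-protective* if, for every loss, every $P$ with $\max_{\mathbf z}P(\mathbf z)\le2^{-k}$ and every $i$, no adversary outputs $\mathbf z_i$ with probability above $2^{-k/4}$.

This definition only forbids exact recovery, which makes lower bounds stronger. Our learners are zCDP, so (1) also protects them against approximate recovery.

Let $\alpha_{\rm any}$ be the smallest expected excess risk that a $k$-protective learner can guarantee over all convex problems and all $P$. Define $\alpha_{\rm eff}$ in the same way for learners that access the loss only through a bounded number of queries.

**Theorem 1.** *There is an absolute constant $K_0$ such that, for $n\ge2$, $p\ge1$ and $K_0\log n\le k\le b/4$,*
$$\alpha_{\rm any}\asymp\min\left\{1,\ \frac1{\sqrt n}+\min\Big\{\frac{\sqrt{p/k}}{n},\ \frac{(b/k)^{1/4}}{\sqrt n}\Big\}\right\},\qquad
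\alpha_{\rm eff}\asymp\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt{p/k}}{n}\right\}.$$
*The second formula holds for every query budget between $n^2$ and $2^{b/4}$. Here $\asymp$ hides only absolute constants.*

All proofs are in Appendix B.

**Observations.**

1. *Protecting whole samples is statistically free.* If $k=\Omega(b)$, then $\alpha_{\rm any}\asymp1/\sqrt n$ for every $p$. This is the optimal rate with no privacy requirement.

2. *Efficient learners have a threshold at $p\asymp nk$.* Below it, noisy gradient descent is both protective and rate-optimal. Above it, protection costs a factor $\sqrt{p/(nk)}$. For $p\gtrsim n^2k$, an efficient protective learner cannot guarantee better than constant excess risk.

3. *Low-entropy secrets have a statistical cost.* For $k\asymp\log n$ and large $p$, every learner pays a factor $(b/\log n)^{1/4}$, up to the trivial cap on the risk. Distributions of polynomial support, such as those of Levi and Dagan (2026), have only logarithmic entropy.

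## 4 Upper Bound From Denoising

The noise in private gradient descent fills $p$ dimensions, but all the true gradients are generated by one dataset with a short description. We exploit this by maintaining weights on synthetic datasets, according to how well they explain the noisy gradients seen so far.

For a function $\mathbf g:\mathcal Z\to\mathbb R^p$ and a finitely supported signed measure $\nu$, write $\mathbf g(\nu)=\int\mathbf g\,d\nu$. We identify a dataset with its empirical measure.

> **Algorithm 1: Private gradient descent with denoising.**
>
> **Input:** dataset $\mathcal D$, noise multiplier $\sigma$, clipping norm $C$, and a public prior $Q_0$ on a finite set of candidate measures. Put $s=\sigma C/n$.
>
> For $t=1,\dots,T$:
> 1. Let $\mathbf g_t(\mathbf z)$ be the gradient of $\ell(\mathbf z;\cdot)$ at the current parameters, clipped to norm $C$.
> 2. Release $\bar{\mathbf g}_t=\mathbf g_t(\mathcal D)+\mathcal N(0,s^2\mathbf I)$.
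> 3. Set $Q_t(\nu)\propto Q_{t-1}(\nu)\exp\big(-\|\bar{\mathbf g}_t-\mathbf g_t(\nu)\|^2/4s^2\big)$.
> 4. Update the parameters by any rule, using $\hat{\mathbf g}_t=\sum_\nu Q_t(\nu)\,\mathbf g_t(\nu)$ as the gradient.

Only step 2 reads the data, so the algorithm is $\rho$-zCDP with $\rho=2T/\sigma^2$. Define
$$\mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb E\|\hat{\mathbf g}_t-\mathbf g_t(\mathcal D)\|^2 .$$

**Theorem 2.** *The following hold for every loss, convex or not, and for all $p$ and $T$.*

*(a) Let $\mathcal Z$ be finite, $Q$ a public distribution on $\mathcal Z$, and $b>0$. Take $Q_0=Q^m$ with $m=\lceil n\sqrt{\rho/b}/4\rceil$. For every dataset with $\frac1n\sum_i\log_2(1/Q(\mathbf z_i))\le b$,*
$$\mathrm{Err}\le\frac{16C^2}{n}\sqrt{\frac b\rho}.$$

*(b) Let $\mathcal Z=[0,1]^d$, and suppose that $\|\mathbf g_t(\mathbf z)-\mathbf g_t(\mathbf z')\|\le CL\|\mathbf z-\mathbf z'\|_\infty$ always holds, for an integer $L\ge1$. There is a prior $Q_0$ such that, for every dataset,*
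$$\mathrm{Err}\le\frac{32C^2}{n}\sqrt{\frac{d\log(4L)}\rho}.$$

**Observations.**

1. *The remaining error is of the order of sampling error.* An average of $n$ clipped gradients already has variance up to $C^2/n$. When $\rho$ is a fixed fraction of $b$, the error from privacy is within a constant of this. Before denoising, the squared error is $2C^2Tp/(\rho n^2)$.

2. *Compressed length is what matters.* In (a), $b$ is the average code length under any public model of the data. Protection is therefore free whenever the adversary's uncertainty is a constant fraction of that length.

3. *FIL accounting is unchanged.* The composition theorem of Guo et al. (2022) uses only that the model is a function of the noisy gradients. If $\|\nabla_{\mathbf z}\mathbf g_t\|_F\le CF$, it gives $\mathrm{Tr}(\mathcal I_h(\mathbf z))/d\le\rho F^2/2d$. For constant $L$ and $F$, the choice $\rho\asymp d$ in (b) thus gives bounded Fisher information per coordinate, the constant error bound (2), and $\mathrm{Err}=O(C^2/n)$.

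4. *The guarantee applies to deep networks.* Suppose that the training loss $L_{\mathcal D}$ is $\beta$-smooth and that clipping is inactive. A step of size $1/\beta$ decreases it by at least $(\|\nabla L_{\mathcal D}\|^2-\|\hat{\mathbf g}_t-\nabla L_{\mathcal D}\|^2)/2\beta$. The expected squared gradient norm, averaged over steps, is then at most $2\beta(L_{\mathcal D}(\mathbf w_0)-\inf L_{\mathcal D})/T+\mathrm{Err}$.

**Convex learning.** At large $\rho$, privacy does not imply generalization. We control population risk by running Algorithm 1 inside the localization scheme of Feldman et al. (2020).

**Theorem 3.** *For every $\rho>0$, convex problems have $\rho$-zCDP learners with expected excess risk*
$$O\Big(\frac1{\sqrt n}+\frac{(b/\rho)^{1/4}}{\sqrt n}\Big)\qquad\text{and}\qquad O\Big(\frac1{\sqrt n}+\frac{\sqrt{p/\rho}}{n}\Big).$$
*The second learner omits denoising, runs in polynomial time and makes at most $n^2$ queries.*

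The second rate is the familiar one. We include it because the same proof gives it for all $\rho$ without smoothness.

## 5 Lower Bound From Reconstruction

In our hard problems a sample has the form $\mathbf z=(u,\mathbf x,\phi(u,\mathbf x))$. Here $u$ is a short user index, $\mathbf x\in\{0,1\}^k$ is the sensitive content, and $\phi$ is fixed by the problem. Recovering $(u,\mathbf x)$ therefore determines the sample.

**Theorem 4.** *There are absolute constants $K_0,K_1,c>0$ with the following property. Let $k\ge K_0\log n$, let $1/\sqrt n\le\alpha\le1/20$, and suppose that*
$$p\ge K_1\alpha^2n^2k .$$
*Let $\pi$ be any distribution on $\{0,1\}^k$. Consider one of the following classes of learners.*

*(a) All learners, provided that $b\ge K_1\alpha^4n^2k$.*

*(b) Learners making at most $2^{b/4}$ queries, provided that $b\ge4k$.*

*(c) Polynomial-time learners that are given a polynomial-size circuit for the loss. Here we assume decisional Diffie–Hellman (DDH) with security parameter $\lambda$, that $n,p,b$ are polynomially bounded in $\lambda$, and that $b\ge k+\lambda+K_0\log n$.*

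*Then there is a random choice of a linear convex problem, a distribution $P$ with content $\mathbf x\sim\pi$, and a key for a polynomial-time attack, such that the following holds for every learner in the class with probability at least $0.9$ (in (c), for all large $\lambda$). Given only its key and the model, the attack outputs only pairs $(u_i,\mathbf x_i)$ from the training set. If the model has excess risk at most $\alpha$, it outputs at least $c/\alpha^2$ distinct such pairs.*

**Observations.**

1. *Rate-optimal learners expose a constant fraction of their data.* At $\alpha=A/\sqrt n$, the attack recovers $cn/A^2$ samples as soon as $p\ge K_1A^2nk$.

2. *The attack is not informed.* It uses no other training sample and does not depend on the learner. Its key is independent of the contents $\mathbf x_i$, so for uniform $\pi$ it could not have guessed them.

3. *Almost all of the sample can be content.* In (c), taking $k=\lambda^2$ allows $k/b\to1$.

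**The construction.** Let $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^r$, with $k\le r=O(k)$, be a code that can be decoded efficiently from $\eta r$ errors and a global sign flip, for an absolute $\eta>0$ (Appendix A). For a large absolute constant $K_2$, put
$$J=\Big\lfloor\frac1{400\alpha^2}\Big\rfloor,\qquad q=\Big\lceil\frac{K_2kn^2}{J^2}\Big\rceil,\qquad p_0=Jq,\qquad N=10^7n^2J .$$
Split the first $p_0$ parameters into $J$ blocks $\mathbf w_1,\dots,\mathbf w_J\in\mathbb R^q$. Assign each user $u\in[N]$ to a block $j(u)$, with $N/J$ users per block.

Draw $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^{p_0}$ and matrices $A_u\in\mathbb R^{q\times r}$, all with independent standard Gaussian entries. Define
$$\mathbf v(u,\mathbf x)=\theta_{j(u)}+A_u\,\mathrm{Enc}(\mathbf x)/\sqrt r .$$
Let $\mathbf g(u,\mathbf x)$ be the unit vector equal to $\mathrm{sign}(\mathbf v(u,\mathbf x))/\sqrt q$ on block $j(u)$ and to zero elsewhere. A sample has uniform $u$, independent $\mathbf x\sim\pi$, and loss $-\langle\mathbf w,\mathbf g(u,\mathbf x)\rangle$.

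The field $\phi$ lets the learner evaluate $\mathbf g$ on its own samples, while revealing nothing else that it can use. It is the sign vector itself in (a), a random password in (b), and a short decryption key in (c).

**The attack.** The key consists of finite-precision matrices $\tilde A_u$ with $\|\tilde A_u-A_u\|_{\rm op}\le1$. Let $M=3+3/\sqrt\eta$. For each user $u$, the attack computes $\mathbf y_u=\tilde A_u^\top\mathbf w_{j(u)}$. If
$$\|\mathbf y_u\|>M\sqrt r\,\|\mathbf w_{j(u)}\|,$$
it *flags* $u$ and outputs $(u,\mathrm{Dec}(\mathrm{sign}\,\mathbf y_u))$.

An accurate model must correlate with the noise $A_u\mathrm{Enc}(\mathbf x)$ of many training samples, as in fingerprinting. The learner has seen $A_u$ in only one direction, so it cannot control how this correlation is spread over the coordinates of $\mathbf y_u$. Each such $\mathbf y_u$ is a multiple of the whole codeword plus Gaussian noise.

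## 6 Discussion

We determined the worst-case price of preventing reconstruction in convex learning. For high-entropy samples, the hope of Guo et al. (2022) holds in a strong statistical sense: the price is a constant factor. The growth of the price with model size is computational, and noisy gradient descent already achieves the best possible growth.

Several ingredients are borrowed. Post-processing private outputs by inference goes back to Williams and McSherry (2010), and the projection mechanism of Nikolov et al. (2013) is the one-step analogue of Theorem 2. Our analysis combines the tempered-posterior argument of Zhang (2006) with Maurey's sampling argument and multilevel sampling (Giles, 2008). This handles adaptively chosen gradients with no loss in $T$ or $n$, which a constant-factor result requires.

In the lower bound, the block structure follows Bun et al. (2014), and the count of exposed samples follows the tracing arguments of Attias et al. (2024). Hiding fingerprints by encryption follows Ullman (2013). Carrying a message in a fingerprint appears in watermarking (Cox et al., 1997) and traitor tracing (Nishimaki et al., 2016). The short keys are those of Applebaum et al. (2013). What Theorem 4 adds is efficient recovery of entire short samples, at the model size where the upper bound ceases to apply.

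**Limitations.**

1. The denoiser takes exponential time. Its privacy survives any approximation of steps 3 and 4, but we have no accuracy guarantee for practical approximations and report no experiments.

2. The hard losses are artificial, and the attack holds a key correlated with the problem. Theorem 4 rules out an efficient method for all losses. Particular architectures may admit one.

3. A large budget protects only what has high entropy. Membership and short attributes can still leak.

4. For non-convex losses we control training gradients. Our population risk bounds require convexity.

## A Standard Tools

**Proof of (1) and (2).** Fix the other samples. Compare the joint law of $(\mathbf z,h)$ with the law in which $h$ is trained with a fixed point in place of $\mathbf z$. Under the second law, an attack succeeds with probability at most $\kappa$. The likelihood ratio has second moment at most $e^{2\rho}$, so Cauchy–Schwarz gives (1).

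The same comparison bounds the mutual information by $\rho$. For a uniform target, the conditional differential entropy is thus at least $-\rho$. It is also at most $\frac d2\log(2\pi e\,\mathbb E\|\hat{\mathbf z}-\mathbf z\|^2/d)$, which gives (2).

**Stability** (Shalev-Shwartz et al., 2009). In a convex problem, fix $\mathbf a$ and let $\hat{\mathbf w}$ minimize $L_{\mathcal D}(\mathbf w)+\frac\Lambda2\|\mathbf w-\mathbf a\|^2$ over the ball. Replacing one sample moves $\hat{\mathbf w}$ by at most $2/(\Lambda n)$. Consequently, for each fixed $\mathbf w'$ in the ball,
$$\mathbb EL_P(\hat{\mathbf w})\le L_P(\mathbf w')+\frac\Lambda2\|\mathbf w'-\mathbf a\|^2+\frac2{\Lambda n}. \tag{3}$$

**Non-private lower bound** (Nemirovski and Yudin, 1983). Every learner has worst-case expected excess risk $\Omega(1/\sqrt n)$, already for one parameter and two data points.

**Codes** (Spielman, 1996). There are binary codes of constant rate with polynomial-time encoding and polynomial-time decoding from a constant fraction of errors. Append to each codeword an equally long block of $+1$s. A majority vote on this block detects a global sign flip. This gives the code of Section 5, for some absolute $\eta<1/4$.

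**Gaussian tails.** A $\chi^2$ variable with at most $r$ degrees of freedom exceeds $2r$ with probability at most $e^{-r/8}$. A standard Gaussian matrix with $q$ rows and at most $q$ columns has operator norm above $3\sqrt q$ with probability at most $e^{-q/2}$ (Davidson and Szarek, 2001).

**DDH.** Indistinguishability means negligible advantage for polynomial-size circuits. We assume groups $G$ of prime order at most $2^\lambda$, with a generator $\gamma$ and efficient operations, in which $(\gamma^x,\gamma^y,\gamma^{xy})$ is indistinguishable from a uniform triple. By a hybrid argument, for polynomially many uniform $h_l\in G$ and one uniform exponent $\tau$, the list $(h_l,h_l^\tau)_l$ is indistinguishable from uniform.

**Garbled circuits** (Yao, 1986; Bellare et al., 2012). Assume one-way functions, which DDH implies. An efficient randomized algorithm maps a circuit $f$ to a string $\hat f$ and two labels for each input bit. From $\hat f$ and the labels selected by an input $y$, one can efficiently compute $f(y)$. The string $\hat f$ together with these labels is indistinguishable from the output of a simulator given only $f$ and $f(y)$.

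## B Proofs

### B.1 Proof of Theorem 2

Condition on the initialization and on any randomness of the update rule.

**Lemma B.1.** *For every fixed candidate $\nu^*$,*
$$T\cdot\mathrm{Err}\le8s^2\log\frac1{Q_0(\nu^*)}+2\sum_{t=1}^T\mathbb E\|\mathbf g_t(\nu^*)-\mathbf g_t(\mathcal D)\|^2 .$$

*Proof.* Write $\bar{\mathbf g}_t=\mathbf g_t(\mathcal D)+s\xi_t$ and $\Delta_t(\nu)=(\mathbf g_t(\nu)-\mathbf g_t(\mathcal D))/s$. Both $\Delta_t$ and $Q_{t-1}$ are determined by $\xi_1,\dots,\xi_{t-1}$. The update is $Q_t=Q_{t-1}W_t/Z_t$, where
$$W_t(\nu)=\exp\big(\tfrac12\langle\xi_t,\Delta_t(\nu)\rangle-\tfrac14\|\Delta_t(\nu)\|^2\big),\qquad Z_t=\sum_\nu Q_{t-1}(\nu)W_t(\nu).$$
By Jensen's inequality,
$$\frac18\sum_\nu Q_t(\nu)\|\Delta_t(\nu)\|^2\le\log\sum_\nu Q_{t-1}(\nu)W_t(\nu)e^{\|\Delta_t(\nu)\|^2/8}-\log Z_t .$$
Given the past, $W_t(\nu)$ has mean $e^{-\|\Delta_t(\nu)\|^2/8}$. The sum inside the first logarithm therefore has mean 1, and its logarithm has nonpositive mean. By convexity, the left side is at least $\|\hat{\mathbf g}_t-\mathbf g_t(\mathcal D)\|^2/8s^2$. Hence
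$$T\cdot\mathrm{Err}\le-8s^2\,\mathbb E\log\prod_tZ_t .$$
Finally, $\prod_tZ_t=\sum_\nu Q_0(\nu)\prod_tW_t(\nu)\ge Q_0(\nu^*)\prod_tW_t(\nu^*)$, and $\mathbb E\log W_t(\nu^*)=-\frac14\mathbb E\|\Delta_t(\nu^*)\|^2$. ∎

We may average the lemma over a random $\nu^*$ that is drawn from $\mathcal D$ independently of the run. Because of this independence, the adaptive choice of $\mathbf g_t$ costs nothing. Note also that $8s^2/T=16C^2/(\rho n^2)$.

**Part (a).** Let $\nu^*$ consist of $m$ independent uniform draws from $\mathcal D$. Then $\mathbb E\log(1/Q_0(\nu^*))\le mb$ and $\mathbb E\|\mathbf g_t(\nu^*)-\mathbf g_t(\mathcal D)\|^2\le C^2/m$. With $X=n\sqrt{\rho/b}$,
$$\mathrm{Err}\le C^2(16m/X^2+2/m).$$
If $X\ge4$, then $m\in[X/4,X/2]$ and the right side is at most $16C^2/X$. If $X<4$, the trivial bound $4C^2$ is at most $16C^2/X$.

**Part (b).** Put $X=n\sqrt{\rho/(d\log 4L)}$. If $X<2$, use the zero measure as the only candidate, which gives $\mathrm{Err}\le C^2$. Otherwise choose $m=2^R\in[X/4,X/2]$ with $R\ge0$ an integer.

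Let $[\mathbf z]_l$ be $\mathbf z$ with each coordinate rounded down to a multiple of $1/(L2^l)$, and put $m_l=m2^{-l}$. Let $Q_0$ be uniform on the measures
$$\frac1{m_0}\sum_{i\le m_0}\delta_{[\mathbf z_{0,i}]_0}+\sum_{l=1}^R\frac1{m_l}\sum_{i\le m_l}\big(\delta_{[\mathbf z_{l,i}]_l}-\delta_{[\mathbf z_{l,i}]_{l-1}}\big),\qquad\mathbf z_{l,i}\in\mathcal Z .$$
Since $[\mathbf z]_l$ determines $[\mathbf z]_{l-1}$, the logarithm of their number is at most $\sum_lm_ld\log(2L2^l)\le2md\log4L$.

Form $\nu^*$ by drawing all $\mathbf z_{l,i}$ independently from $\mathcal D$. Under $\mathbf g_t$, each summand at level $l$ has norm at most $C2^{-l}$. So $\mathbf g_t(\nu^*)$ has variance at most $\sum_lC^24^{-l}/m_l\le2C^2/m$. Its mean telescopes to the average of $\mathbf g_t([\mathbf z_i]_R)$, which is within $C/m$ of $\mathbf g_t(\mathcal D)$. Its mean squared error is thus at most $3C^2/m$, and
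$$\mathrm{Err}\le C^2(32m/X^2+6/m)\le32C^2/X. \qquad∎$$

### B.2 Proof of Theorem 3

**One regularized problem.** Take $n'$ samples $\mathcal D'$ and a point $\mathbf a$ of the ball. Let $\hat{\mathbf w}$ minimize $F(\mathbf w)=L_{\mathcal D'}(\mathbf w)+\frac\Lambda2\|\mathbf w-\mathbf a\|^2$ over the ball. Comparing $F(\hat{\mathbf w})$ with $F(\mathbf a)$ shows that $\hat{\mathbf w}$ lies in the set $\mathcal W$ of points of the ball within $2/\Lambda$ of $\mathbf a$. On $\mathcal W$, the subgradients of $F$ have norm at most 3.

Run $T=n'$ steps of subgradient descent on $F$, projected onto $\mathcal W$, with step sizes $\eta_t=2/(\Lambda(t+1))$. Take $C=1$ and $\sigma^2=2T/\rho$, and replace the subgradient of $L_{\mathcal D'}$ by either $\hat{\mathbf g}_t$ or $\bar{\mathbf g}_t$. Let $\mathbf e_t$ be the resulting gradient error, $\mathbf w^t$ the iterate, and $d_t=\|\mathbf w^t-\hat{\mathbf w}\|^2$.

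Strong convexity gives $\langle\nabla F(\mathbf w^t),\mathbf w^t-\hat{\mathbf w}\rangle\ge\Lambda d_t$, so
$$d_{t+1}\le(1-2\eta_t\Lambda)d_t-2\eta_t\langle\mathbf e_t,\mathbf w^t-\hat{\mathbf w}\rangle+\eta_t^2(18+2\|\mathbf e_t\|^2).$$
The middle term is at most $\eta_t(\Lambda d_t+\|\mathbf e_t\|^2/\Lambda)$. Multiplying by $t(t+1)$ gives
$$t(t+1)d_{t+1}\le(t-1)t\,d_t+\big(2t\|\mathbf e_t\|^2+72+8\|\mathbf e_t\|^2\big)/\Lambda^2 .$$
Let $E=\frac1T\sum_t\mathbb E\|\mathbf e_t\|^2$. Summing over $t$,
$$\Lambda^2\,\mathbb Ed_{T+1}\le2E+(72+8E)/T .$$

With denoising, Theorem 2(a) for uniform $Q$ gives $E\le16\sqrt{b/\rho}/n'$. Without denoising, the middle term above has mean zero, so the summand $2E$ is absent, and $E=2Tp/(\rho n'^2)$. The two cases give, respectively,
$$\Lambda^2\mathbb Ed_{T+1}\le\frac{72+160\sqrt{b/\rho}}{n'}\qquad\text{and}\qquad\Lambda^2\mathbb Ed_{T+1}\le\frac{72}{n'}+\frac{16p}{\rho n'^2}. \tag{4}$$

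**Localization.** Assume $n\ge2$, and let $\alpha$ be the expression inside the relevant $O(\cdot)$ in the theorem. Put $R=\lfloor\log_2n\rfloor$ and $\mathbf a_0=0$. In phase $j=1,\dots,R$, run the procedure above on $n_j=\lfloor n/2^j\rfloor$ fresh samples, with center $\mathbf a_{j-1}$ and $\Lambda_j=8^j\alpha$. Call its output $\mathbf a_j$ and its exact minimizer $\hat{\mathbf w}_j$. The learner returns $\mathbf a_R$.

Each sample is used in at most one phase, so the learner is $\rho$-zCDP. Without denoising it makes $\sum_jn_j^2\le n^2$ queries.

Since $n_j\ge n/2^{j+1}$, (4) gives $\mathbb E\|\mathbf a_j-\hat{\mathbf w}_j\|^2\le256\cdot4^j\alpha^2/\Lambda_j^2=256\cdot16^{-j}$. Let $\hat{\mathbf w}_0$ minimize $L_P$. Apply (3) in phase $j$, conditionally on earlier phases, with $\mathbf w'=\hat{\mathbf w}_{j-1}$. Summing over phases, and using the Lipschitz property to pass from $\hat{\mathbf w}_R$ to $\mathbf a_R$,
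$$\mathbb EL_P(\mathbf a_R)-\min L_P\le\frac{\Lambda_1}2+\sum_{j=1}^{R-1}\frac{\Lambda_{j+1}}2\cdot\frac{256}{16^{j}}+\sum_{j=1}^R\frac2{\Lambda_jn_j}+\frac{16}{4^R}.$$
The four terms are at most $4\alpha$, $1024\alpha$, $2\alpha$ and $64/n^2$. ∎

### B.3 Proof of Theorem 4

We choose $K_2$ large, and then $K_0$ and $K_1$ large. We have $1/(800\alpha^2)\le J\le n$, and therefore
$$q\ge K_2kn/J,\qquad p_0\ge K_2kn,\qquad q=O(K_2\alpha^4n^2k),\qquad p_0=O(K_2\alpha^2n^2k).$$
In particular $p_0\le p$, and we ignore the remaining coordinates. Also $2\alpha\le0.1/\sqrt J$ and $\lceil\log_2N\rceil\le K_0\log n\le k$.

**Notation.** For training sample $i$, put
$$\mathbf c_i=\mathrm{Enc}(\mathbf x_i),\qquad\xi_i=A_{u_i}\mathbf c_i/\sqrt r,\qquad\mathbf v_i=\theta_{j(u_i)}+\xi_i .$$
Let $n_j$ be the number of samples in block $j$, and let $\Xi_j$ be the matrix whose columns are their vectors $\xi_i$. Let $\mathbf g_P$ be the population mean of $\mathbf g(u,\mathbf x)$. Let $\mu=2\Phi(\theta)-1$ coordinatewise, where $\Phi$ is the standard normal distribution function.

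Call the problem and sample *typical* if:

- (E1) the $u_i$ are distinct, $\sum_jn_j^2\le2000n^2/J$, and $\max_jn_j\le q$;
- (E2) $\|\Xi_j\|_{\rm op}\le3\sqrt q$ for all $j$;
- (E3) $\|\mathbf g_P-\mu/\sqrt{Jp_0}\|\le0.01/\sqrt J$;
- (E4) $\|\mu\|\ge0.57\sqrt{p_0}$ and $\|\theta-2\mu\|\le0.3\sqrt{p_0}$.

**Lemma B.2.** *The problem and sample are typical with probability at least $0.99$.*

*Proof.* For (E1), a repeated user has probability at most $n^2/N\le10^{-7}$. We have $\mathbb E\sum_jn_j^2\le n+n^2/J\le2n^2/J$, so Markov's inequality bounds the second failure probability by $10^{-3}$. Also $\Pr[n_j\ge q]\le(en/Jq)^q\le2^{-q}$.

Given users and contents satisfying (E1), the $\xi_i$ are independent standard Gaussian vectors. So (E2) fails with probability at most $Je^{-q/2}$. Both union bounds over blocks are small because $q\ge K_2K_0\log n$.

For (E3), $\mathbf g_P$ is the average of the $N$ vectors $\mathbb E_{\mathbf x}\mathbf g(u,\mathbf x)$. Given $\theta$, these are independent and have norm at most 1. For each fixed $\mathbf x$, the vector $A_u\mathrm{Enc}(\mathbf x)/\sqrt r$ is standard Gaussian. Hence $\mathbb E[\mathbf g_P\mid\theta]=\mu/(J\sqrt q)=\mu/\sqrt{Jp_0}$. By Chebyshev's inequality, (E3) fails with probability at most $10^4J/N\le10^{-3}$.

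For (E4), each coordinate $\mu_l$ is uniform on $[-1,1]$, so $\mathbb E\mu_l^2=1/3>0.57^2$. Gaussian integration by parts gives $\mathbb E\theta_l\mu_l=1/\sqrt\pi$ for the corresponding scalar coordinate $\theta_l$. Thus $\mathbb E(\theta_l-2\mu_l)^2=7/3-4/\sqrt\pi<0.08<0.3^2$. By Chebyshev's inequality, (E4) fails with probability $O(1/p_0)$. ∎

When the users are distinct, define $V\in\mathbb R^{p_0}$ and matrices $B_u$ by
$$V_j=\sum_{i:\,j(u_i)=j}\xi_i-\theta_j,\qquad B_{u_i}=A_{u_i}(\mathbf I-\mathbf c_i\mathbf c_i^\top/r),$$
with $B_u=A_u$ for users outside the sample. Call $\mathbf w$ *blind* if
$$|\langle\mathbf w,V\rangle|\le0.1\sqrt{p_0}\qquad\text{and}\qquad\|B_u^\top\mathbf w_{j(u)}\|\le2\sqrt r\,\|\mathbf w_{j(u)}\|\ \text{ for all }u.$$
Call it *strictly blind* if this holds with $0.05$ and $1.5$ in place of $0.1$ and $2$.

**Lemma B.3.** *Let $\mathbf w$ in the unit ball be any randomized function of $(u_i,\mathbf x_i,\mathbf v_i)_{i\le n}$. Conditionally on distinct users, $\mathbf w$ is strictly blind with probability at least $0.99$.*

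*Proof.* Condition on the users and contents. Then $V$, the $B_u$ and the $\mathbf v_i$ are jointly Gaussian. The $B_u$ are uncorrelated with the $\mathbf v_i$. So is $V$: for a sample $i$ in block $j$, the covariance of $V_j$ with $\theta_j+\xi_i$ is $\mathbf I-\mathbf I=0$, and different blocks are independent. Hence $(V,(B_u)_u)$ is independent of $\mathbf w$.

Given $\mathbf w$, the variable $\langle\mathbf w,V\rangle$ is centered with variance $\sum_j(n_j+1)\|\mathbf w_j\|^2\le n+1$. If $\mathbf w_{j(u)}\ne0$, then $\|B_u^\top\mathbf w_{j(u)}\|^2/\|\mathbf w_{j(u)}\|^2$ is $\chi^2$ with at most $r$ degrees of freedom. The failure probability is therefore at most $400(n+1)/p_0+Ne^{-r/8}\le0.01$. ∎

**Lemma B.4.** *Suppose that the problem and sample are typical and that $\mathbf w$ is blind. Then the attack outputs only training pairs. If also $\|\mathbf g_P\|-\langle\mathbf w,\mathbf g_P\rangle\le2\alpha$, it outputs at least $J/144$ of them.*

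*Proof.* For a user outside the sample, $\|\mathbf y_u\|\le(2\sqrt r+1)\|\mathbf w_{j(u)}\|$, so that user is not flagged.

For sample $i$, put $\omega_i=\|\mathbf w_{j(u_i)}\|$ and $s_i=\langle\mathbf w_{j(u_i)},\xi_i\rangle$. Since $A_{u_i}=\xi_i\mathbf c_i^\top/\sqrt r+B_{u_i}$,
$$\|\mathbf y_{u_i}-s_i\mathbf c_i/\sqrt r\|\le3\sqrt r\,\omega_i . \tag{5}$$
If $u_i$ is flagged, then $|s_i|>(M-3)\sqrt r\,\omega_i$. Each coordinate where $\mathrm{sign}\,\mathbf y_{u_i}$ differs from $\mathrm{sign}(s_i)\mathbf c_i$ contributes at least $s_i^2/r$ to the square of the left side of (5). There are thus at most $9r/(M-3)^2=\eta r$ such coordinates, and the decoder returns $\mathbf x_i$. This proves the first claim.

Now assume the accuracy condition. By (E3) and (E4),
$$\langle\mathbf w,\mu\rangle\ge\|\mu\|-0.12\sqrt{p_0}\ge0.45\sqrt{p_0},$$
and so
$$\langle\mathbf w,\theta\rangle\ge2\langle\mathbf w,\mu\rangle-\|\theta-2\mu\|\ge0.6\sqrt{p_0}.$$
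By the definition of $V$ and blindness,
$$\sum_is_i=\langle\mathbf w,\theta\rangle+\langle\mathbf w,V\rangle\ge0.5\sqrt{p_0}.$$

If $u_i$ is not flagged, (5) gives $|s_i|\le(M+3)\sqrt r\,\omega_i$. By Cauchy–Schwarz and (E1), the unflagged samples contribute at most
$$(M+3)\sqrt r\sum_jn_j\|\mathbf w_j\|\le(M+3)\sqrt{2000\,rn^2/J}\le0.25\sqrt{p_0}.$$
The last step uses $p_0\ge K_2kn^2/J$, $r=O(k)$ and the choice of $K_2$.

Let $I$ be the set of flagged samples. By (E2), $\sum_is_i^2=\sum_j\|\Xi_j^\top\mathbf w_j\|^2\le9q$. Therefore
$$0.25\sqrt{Jq}\le\sum_{i\in I}s_i\le3\sqrt{|I|\,q},$$
which gives $|I|\ge J/144$. ∎

The quantity $\|\mathbf g_P\|-\langle\mathbf w,\mathbf g_P\rangle$ is the excess risk, and $J/144\ge c/\alpha^2$. It remains to define $\phi$ in each setting so that the learner's output is blind. Unused bits of $\mathbf z$ are set to zero, and malformed strings have zero loss.

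**Setting (a).** Let $\phi(u,\mathbf x)=\mathrm{sign}\,\mathbf v(u,\mathbf x)$. This fits in the sample because $q\le b/2$ and $2k\le b/2$. The loss $-\langle\mathbf w_{j(u)},\phi\rangle/\sqrt q$ reads $\phi$ from the sample and does not depend on $\theta$ or the $A_u$. Lemma B.3 applies directly, and the conclusion holds with probability at least $0.98$.

**Setting (b).** Let $\phi$ be an independent uniformly random function with values in $\{0,1\}^{\lfloor b/2\rfloor}$. The loss is $-\langle\mathbf w,\mathbf g(u,\mathbf x)\rangle$ at the points $(u,\mathbf x,\phi(u,\mathbf x))$ and zero elsewhere.

Consider a modified run of the learner in which every query outside the training set is answered by zero. Lemma B.3 applies to its output. The real run agrees with it unless the modified run queries the correct password of an unsampled pair. Those passwords are independent of the modified run, so this has probability at most $2^{b/4-\lfloor b/2\rfloor}\le0.01$. The conclusion holds with probability at least $0.97$.

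**Setting (c).** We proceed in three steps.

*Finite precision.* Except with negligible probability, all Gaussian entries have magnitude at most $2^\lambda$. Let $\tilde\theta$ and $\tilde A_u$ be $\sqrt r\,\theta$ and $A_u$ rounded to multiples of $2^{-\lambda}$, after truncating any exceptional entries. Let $f$ be the public circuit
$$f(\tilde\theta_j,\tilde A,\mathbf x)=\mathrm{sign}(\tilde\theta_j+\tilde A\,\mathrm{Enc}(\mathbf x)).$$
The loss uses $f(\tilde\theta_{j(u)},\tilde A_u,\mathbf x)$ in place of $\mathrm{sign}\,\mathbf v(u,\mathbf x)$.

Each coordinate of $\mathbf v(u,\mathbf x)$ has law $\mathcal N(0,2)$. For any fixed $(u,\mathbf x)$, the two sign vectors therefore differ with probability $O(qr2^{-\lambda})$. By a union bound and Markov's inequality, with probability $1-o(1)$ they agree on all training samples and on all but an $\alpha/4$ fraction of the population. In that case the population gradient moves by at most $\alpha/2$. Excess risk at most $\alpha$ then implies the accuracy condition of Lemma B.4. Also $\|\tilde A_u-A_u\|_{\rm op}\le1$ for large $\lambda$.

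*The loss circuit.* Garble $f$ independently for each user $u$, and publish $\hat f_u$. Arrange the labels in $2k+1$ slots. Slot $0$ holds the labels selected by $(\tilde\theta_{j(u)},\tilde A_u)$. Slot $(l,\beta)$ holds the label for $x_l=\beta$. Let $S(\mathbf x)=\{0\}\cup\{(l,x_l):l\le k\}$.

We encrypt the slots following Applebaum et al. (2013). Draw an independent uniform exponent $\tau_{u,a}$ for each slot $a$. For each bit $\iota$ stored in slot $a$, draw a fresh uniform $h\in G$ and publish $h$ together with the row
$$\big(h^{\tau_{u,a'}}\,\gamma^{\,\iota\cdot\mathbf 1[a'=a]}\big)_{a'},$$
which has one column for each slot $a'$. Set
$$\phi(u,\mathbf x)=\sum_{a\in S(\mathbf x)}\tau_{u,a}\pmod{|G|}.$$
This takes at most $\lambda$ bits.

For a row of a slot $a\in S(\mathbf x)$, multiplying the entries in the columns $S(\mathbf x)$ and dividing by $h^{\phi(u,\mathbf x)}$ gives $\gamma^\iota$. A sample therefore unlocks the labels needed to evaluate $f$. The loss circuit contains all published data and performs this computation. If the result is not a vector in $\{\pm1\}^q$, it returns zero. The circuit has polynomial size, and the loss is linear and 1-Lipschitz for every $\mathbf z$.

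*The learner is blind.* Fix $\theta$, the $A_u$ and the training pairs, with distinct users and entries bounded as above. Call a slot of $u$ *closed* if $u$ is outside the sample, or if $u=u_i$ and the slot is not in $S(\mathbf x_i)$.

In the learner's input, the exponent of a closed slot occurs only in that slot's column. By DDH we may replace these columns, one at a time, by uniform group elements. This erases the contents of every closed slot.

For an unsampled user, the only remaining part of the garbling is $\hat f_u$, which is independent of $\theta$ and $A_u$. For user $u_i$, what remains is $\hat f_{u_i}$ and the labels of a single input. We replace these by the simulator's output on the corresponding value of $f$.

After polynomially many indistinguishable replacements, the learner's input is a randomized function of the training pairs and their values of $f$. With probability $1-o(1)$ over the fixed quantities, these values equal $\mathrm{sign}\,\mathbf v_i$. By Lemma B.3, the output in this simulated experiment is strictly blind with probability at least $0.99-o(1)$.

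A polynomial-size circuit holding $V$ and the $B_u$ to precision $2^{-\lambda}$ can accept every strictly blind $\mathbf w$ and reject every $\mathbf w$ that is not blind. It needs no exponents or labels. Composed with the learner, it is a valid distinguisher. Its advantage is negligible uniformly over the fixed quantities, since security holds against non-uniform circuits. Averaging over those quantities, the real output is blind with probability at least $0.99-o(1)$. Lemmas B.2 and B.4 complete the proof. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** Take $\rho=(k\log2)/4$. By (1) with $\kappa=2^{-k}$, every $\rho$-zCDP learner is $k$-protective. Theorem 3 and the learner that always outputs zero give both upper bounds.

**Lower bounds.** For $\alpha_{\rm any}$, let
$$\alpha=c'\min\big\{1,\ \sqrt{p/k}/n,\ (b/k)^{1/4}/\sqrt n\big\}.$$
For $\alpha_{\rm eff}$, omit the last entry. Choose the absolute constant $c'$ small enough that $\alpha\le1/20$ and the conditions on $p$ and $b$ in Theorem 4(a), respectively 4(b), hold.

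If $\alpha<1/\sqrt n$, the non-private lower bound already gives the claim. Otherwise, suppose that a learner has expected excess risk at most $\alpha/2$ on every problem, and apply Theorem 4 with uniform $\pi$. By Markov's inequality, the excess risk is at most $\alpha$ with probability at least $1/2$. So with probability at least $0.4$, the attack produces an output and its first output is a training pair.

Fix a problem and key for which this probability is at least $0.4$. Its distribution gives each sample probability at most $2^{-k}$, and an adversary who knows $P$ can append $\phi$. For some $i$, this adversary outputs $\mathbf z_i$ with probability at least $0.4/n>2^{-k/4}$. The learner is therefore not $k$-protective. ∎
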